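# A rank-dependent iteration bound for the $t-\sqrt t$ direction used on both sides of its pole

Claude

*Autonomous unpublished manuscript*

**Abstract** The function $\varphi(t)=t-\sqrt t$ generates a primal-dual search direction for linear optimization that has a pole, and the existing analyses keep every component of the scaled iterate above this pole. We study what the direction can do when components on both sides are admitted. We give a rule, based on leverage scores, for choosing the step size and a non-monotone barrier parameter. With this rule, damped Newton steps along the unmodified direction solve a problem with $m$ equations and $n$ variables in $O(m\log n\log\frac n\epsilon)$ iterations, from any strictly feasible point whose complementarity products are distinct and lie in $[1,2]$. A second choice of parameters keeps the iterates in a fixed wide neighbourhood and halves the initial duality gap in $O(m^2\log^2 n)$ iterations. In contrast, on a family of problems with $m=2$, the directions generated by $t$, $\sqrt t$ or any fixed power $t^a$, $a\ge\frac12$, need $\Omega(\sqrt n)$ iterations for this task. The lower bound holds for all barrier parameters and all step sizes at most one that keep the iterates in the neighbourhood and the gap within a constant multiple of its initial value.

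**Keywords** Linear optimization · Interior-point method · Search direction · Leverage score · Polynomial complexity

**Mathematics Subject Classification** 90C05 · 90C51

## 1 Introduction

The theory of interior-point methods (IPMs) for linear optimization (LO) began with Karmarkar [11]. For a problem with $m$ equations and $n$ variables, short-update primal-dual IPMs need $O(\sqrt n\log\frac n\epsilon)$ iterations [17]. Other search directions have been introduced mainly in order to approach this bound with longer steps. Examples are the self-regular directions of Peng, Roos and Terlaky [15] and the split direction of Ai and Zhang [1].

Darvay [3] obtained search directions by applying a univariate function $\varphi$ to the centering equation before linearizing it. Darvay, Papp and Takács [6] analysed the choice $\varphi(t)=t-\sqrt t$ and proved the $O(\sqrt n\log\frac n\epsilon)$ bound for full-Newton steps. This function was later used in corrector-predictor methods [4,5], in symmetric optimization [7] and in a long-step method [9]. Illés, Rigó and Török [10] treated a class of functions that contains it. As far as we know, no bound with a smaller dependence on $n$ than $\sqrt n$ has been proved for a direction generated by a fixed function $\varphi$.

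The function of [6] has a critical point. Its direction therefore has a pole where a component of $v=\sqrt{xs/\mu}$ equals $\frac12$, and the analysis in [6] maintains $v>\frac12e$. Yet the direction is also defined below the pole, and there is a reason to look there. When $v>\frac12e$, a full-Newton step leaves a duality gap of at least $n\mu$, which is the gap left by the classical direction; see (3.3). Nevertheless, one experiment in [6, Table 3] takes 18 iterations with $t-\sqrt t$ and 93 with the identity. This suggests that the run crossed the pole. We do not analyse that run, but it leads to the following question: *if the restriction $v>\frac12e$ is dropped, can this direction do something that the classical one cannot?*

We show that it can. Keeping the direction of [6], and choosing only $\mu$ and the step size in each iteration, we prove the following. In all three statements the starting point is strictly feasible and its products $x_i^0s_i^0$ are distinct and lie in $[1,2]$.

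- The problem can be solved in $O(\min\{m,n-m\}\log n\log\frac n\epsilon)$ iterations (Theorem 5.6). This improves the bound of [6] when $\min\{m,n-m\}=o(\sqrt n/\log n)$.
- The iterates can be kept in the wide neighbourhood $xs\ge\frac{x^Ts}{5n}e$. The initial gap is then halved in $O(m^2\log^2n)$ iterations (Theorem 5.7).
- On a family with $m=2$ this takes $O(\log^2n)$ iterations, whereas every fixed power $t^a$, $a\ge\frac12$, needs $\Omega(\sqrt n)$. Both are held to the same rules: steps of size at most one, the same neighbourhood and a bounded gap (Theorem 6.3 and Corollary 6.4).

The reason is that, by placing the pole next to one product $x_js_j$, we can raise that product almost alone. Unless it is the smallest product, this puts some components of $v$ below $\frac12$.

Rank-dependent bounds are known for IPMs built on other barriers. Vaidya [22] introduced the volumetric barrier. Lee and Sidford [13] reached $\tilde O(\sqrt m\log\frac1\epsilon)$ iterations by reweighting all the constraints, and Song and Zhang [18] reduced the logarithmic factors in the parameter of the corresponding barrier. We do not improve on these algorithms. Our results concern what a single fixed direction can achieve with two scalar parameters.

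Several ingredients come from earlier work. Our potential has the form of the one of Tanabe [19] and Todd and Ye [20], with the barrier replaced by a high norm of normalized leverage scores. Such norms underlie [13]. Weights are raised one at a time in Khachiyan's rounding algorithm [12], and a related direction was used by Mitchell and Todd [14] to add cuts. We select the index by averaging, in the spirit of Batson, Spielman and Srivastava [2]. The closest lower bound is that of Todd and Ye [21], of order $n^{1/3}$, for long steps along the classical direction. Our example combines tangents to a curve, as in Powell [16], with repeated constraints, as in Deza, Nematollahi and Terlaky [8].

Section 2 states the problem, and Sect. 3 describes the direction far from the pole and near it. The algorithm is given in Sect. 4 and analysed in Sect. 5. Section 6 contains the comparison with the power functions, and Sect. 7 concludes.

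Products, quotients, powers, absolute values and inequalities of vectors are taken componentwise. The all-one vector is $e$, the $j$th unit vector is $e_j$, and $\min(x)$ is the smallest component of $x$. We write $\|\cdot\|$ for the Euclidean and the spectral norm, $\|\cdot\|_q$ for the $q$-norm, and $\preceq$ for the semidefinite order. Logarithms are natural, and arithmetic is exact.

## 2 The LO problem

We consider the pair

$$\min\{c^Tx: Ax=b,\ x\ge0\},\tag{P}$$

$$\max\{b^Ty: A^Ty+s=c,\ s\ge0\},\tag{D}$$

where $A\in\mathbb R^{m\times n}$ has rank $m$ and columns $a_i$, and $1\le m<n$. A feasible triple $(x,y,s)$ is *strictly feasible* if $x>0$ and $s>0$. We assume that such a triple is given. We do not use the self-dual embedding, because it does not preserve a small value of $m$.

For a strictly feasible triple, we denote the vector of products and the duality gap by

$$w=xs,\qquad G=x^Ts=e^Tw.$$

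For every $\mu>0$ there is exactly one strictly feasible triple with $w=\mu e$, the $\mu$-center [17].

## 3 Search directions

Following [3], we write the centering equation as $\varphi(w/\mu)=\varphi(e)$ and linearize it. This gives the system

$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad s\Delta x+x\Delta s=r,\tag{3.1}$$

with the right-hand side

$$r=r(\mu):=\mu\,\frac{\varphi(e)-\varphi(w/\mu)}{\varphi'(w/\mu)}.$$

For an arbitrary $r\in\mathbb R^n$, the *step with right-hand side $r$* leads to $(x_+,y_+,s_+)=(x+\Delta x,y+\Delta y,s+\Delta s)$. A *damped Newton step for $\varphi$* is a step with right-hand side $\alpha r(\mu)$, where $0<\alpha\le1$ and $\mu>0$ is any value for which $r(\mu)$ is defined.

Until the end of Sect. 5 we take $\varphi(t)=t-\sqrt t$. With $v=\sqrt{w/\mu}$ we have

$$r(\mu)=\mu v\,\frac{2(v-v^2)}{2v-e}=w\left(\frac{e}{2v-e}-e\right).\tag{3.2}$$

This is the direction of [6], and it is defined whenever no component of $v$ equals $\frac12$. Above the pole,

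$$w+r(\mu)=\mu\,\frac{v^2}{2v-e}\ge\mu e\qquad\text{if } v>\tfrac12e.\tag{3.3}$$

In order to solve (3.1), let

$$M=A\,\mathrm{diag}\!\left(\frac xs\right)A^T,\qquad z_i=\frac{M^{-1/2}a_i}{s_i},\qquad \ell_i=\|z_i\|^2,\qquad L=\|\ell\|_\infty .\tag{3.4}$$

The numbers $w_i\ell_i$ are the leverage scores of the scaled constraint matrix. From the definitions,

$$\sum_iw_iz_iz_i^T=I,\qquad\text{hence}\qquad LG\ge m\ge1\quad\text{and}\quad L\le\frac1{\min(w)}.\tag{3.5}$$

**Lemma 3.1** *Let $r\in\mathbb R^n$, $\xi=\sum_kr_kz_k$ and $u_i=z_i^T\xi$. The step with right-hand side $r$ gives*

$$x_+=x\left(e+\frac rw-u\right),\qquad s_+=s(e+u).\tag{3.6}$$

*Moreover,*

$$\|\xi\|^2\le\sum_k\frac{r_k^2}{w_k},\qquad\|u\|_\infty\le\sqrt L\,\|\xi\|,\tag{3.7}$$

$$w_+=w+r+ru-wu^2,\qquad G_+=G+e^Tr.\tag{3.8}$$

*Proof* Eliminating $\Delta x$ and $\Delta s$ gives $\Delta y=-M^{-1}A\frac rs$. Hence $\Delta s=su$, and (3.6) follows. By (3.5),

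$$\sum_kr_ku_k=\|\xi\|^2=\sum_kw_ku_k^2.$$

The Cauchy–Schwarz inequality now gives (3.7). Multiplying the two equations in (3.6) and summing gives (3.8). □

The next two lemmas are the only places where the form of $\varphi$ enters. In the first one, all components of $v$ are well above the pole.

**Lemma 3.2** *If $\mu=\min\{\min(w),\frac G{4n}\}$, then*

$$-w\le r(\mu)\le0,\qquad e^Tr(\mu)\le-\frac G2,\qquad w+r(\mu)\ge\mu e.$$

*Proof* We have $v\ge e$, so the first and third claims follow from (3.2) and (3.3). Since $2v-e\ge v$,

$$e^Tr(\mu)\le-G+\sqrt\mu\sum_i\sqrt{w_i}\le-G+\sqrt{\mu nG}\le-\frac G2.\qquad\square$$

In the second lemma, a prescribed component is just above the pole, and the others may be on either side.

**Lemma 3.3** *Suppose that the components of $w$ are distinct. Fix $j$, and let*

$$\chi=\min\Big\{1,\ \min_{i\ne j}\big|1-\sqrt{w_j/w_i}\big|\Big\},\qquad0<\omega\le\frac\chi2,\qquad\mu=\frac{4w_j}{(1+\omega)^2}.$$

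*Then $r(\mu)$ is defined, $r_j(\mu)\ge\frac{w_j}{2\omega}$, and $|r_i(\mu)|\le\frac5\chi w_i$ for $i\ne j$.*

*Proof* We have $2v_j-1=\omega\le\frac12$, so $r_j(\mu)=w_j(\frac1\omega-1)\ge\frac{w_j}{2\omega}$. For $i\ne j$, formula (3.2) gives

$$\frac{r_i(\mu)}{w_i}=\frac{1+\omega}{1+\omega-\sqrt{w_j/w_i}}-2.$$

The denominator has absolute value at least $\frac\chi2$. Thus the right-hand side has absolute value at most $\frac3\chi+2\le\frac5\chi$. □

## 4 A primal-dual algorithm that crosses the pole

Let $q=100\lceil\log n\rceil$. The algorithm has two parameters,

$$\kappa\ge100,\qquad0<\beta\le\frac{10^{-4}}q,$$

and it decreases the potential

$$\Psi(x,s)=\kappa\log G+\log\|\ell\|_q.\tag{4.1}$$

By (3.7), the product $LG$ controls how long a gap-reducing step may be. At a $\mu$-center this product can be as large as $n$. The algorithm brings it down to $O(\kappa m)$ by raising suitable components of $w$.

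Put $\hat z_i=z_i/\|z_i\|$, with $\hat z_i=0$ if $z_i=0$, and define

$$\pi_i=\frac{\ell_i^q}{\sum_k\ell_k^q},\qquad B=\sum_i\pi_i\hat z_i\hat z_i^T,\qquad F=\mathrm{tr}\,B^2.$$

The $m\times m$ matrix $B$ is positive semidefinite with trace one, so

$$F\ge\frac1m.\tag{4.2}$$

Furthermore, let

$$g_i=z_i^TBz_i,\qquad d=\sum_k(\pi_k-w_kg_k)z_k,\qquad h_i=g_i+2z_i^Td,$$

$$f_i=g_i+\frac1L\sum_kw_kg_k(z_k^Tz_i)^2,\qquad H=\pi^Th.\tag{4.3}$$

We shall see that $h_i$ is the rate at which $\log\|\ell\|_q$ decreases when $w_i$ is raised, and that $f_i$ controls the second-order terms. To raise $w_j$, we use the value of $\mu$ from Lemma 3.3 with

$$\omega=\chi\min\left\{\frac12,\ \eta Lw_j\right\},\qquad\text{where}\quad\eta=\frac{\beta^2}{\kappa m\sqrt{LG}}.\tag{4.4}$$

The algorithm is given in Fig. 1.

---

**Primal-dual algorithm for LO with $\varphi(t)=t-\sqrt t$**

Input: an accuracy $\epsilon>0$, the parameters $\kappa$ and $\beta$, and a strictly feasible $(x^0,y^0,s^0)$ whose products $x_i^0s_i^0$ are distinct.

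**begin**
&emsp;$(x,y,s):=(x^0,y^0,s^0)$;
&emsp;**while** $x^Ts>\epsilon$ **do begin**
&emsp;&emsp;compute the quantities in (3.4) and (4.3);
&emsp;&emsp;**if** $GH\ge2\kappa$ **then** (*lifting step*)
&emsp;&emsp;&emsp;choose $j$ maximizing $h_j-f_j/48$;
&emsp;&emsp;&emsp;$\mu:=4w_j/(1+\omega)^2$ with $\omega$ from (4.4); $\quad\bar\alpha:=\beta/(L\,r_j(\mu))$;
&emsp;&emsp;**else** (*reducing step*)
&emsp;&emsp;&emsp;$\mu:=\min\{\min(w),G/(4n)\}$; $\quad\bar\alpha:=\beta/(LG)$;
&emsp;&emsp;solve (3.1) with $r=r(\mu)$ from (3.2);
&emsp;&emsp;choose $\alpha\in[\bar\alpha/2,\bar\alpha]$ so that the new products are distinct;
&emsp;&emsp;$(x,y,s):=(x,y,s)+\alpha(\Delta x,\Delta y,\Delta s)$;
&emsp;**end**
**end.**

**Fig. 1** The algorithm

---

The difference of two new products is a polynomial in $\alpha$ of degree at most two with a nonzero constant term. Hence fewer than $n^2$ values of $\alpha$ are excluded. Apart from avoiding these values, an iteration takes one factorization of $M$ and $O(nm^2)$ further operations.

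If some initial products coincide, a preliminary step with right-hand side $\alpha(1,2,\dots,n)^T$ separates them, for all but finitely many small $\alpha>0$. It changes the products arbitrarily little. This one step is not of the form (3.2).

## 5 Convergence analysis

The first lemma is the main point of the analysis. Raising a product moves the iterate, and this movement may increase some of the $\ell_i$. The lemma shows that, on average with respect to $\pi$, the gain is larger than the loss.

**Lemma 5.1** *We have $\sum_iw_ig_i=1$, $\pi^Tf\le2LF$ and*

$$H\ge\frac{LF}6+\frac{\|d\|^2}2.\tag{5.1}$$

*Proof* By (3.5), $\sum_iw_ig_i=\mathrm{tr}\,B=1$. Since $g_i^2\le L\|Bz_i\|^2$, we also get

$$\sum_iw_ig_i^2\le LF.\tag{5.2}$$

Let $\lambda_i=\hat z_i^TB\hat z_i\in[0,1]$. Then $g_i=\ell_i\lambda_i$ and $\sum_i\pi_i\lambda_i=F$, so $\pi^Tg\le LF$. Moreover,

$$\sum_i\pi_i(z_i^Tz_k)^2\le L\sum_i\pi_i(\hat z_i^Tz_k)^2=Lg_k.\tag{5.3}$$

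Together with (5.2), this gives $\pi^Tf\le LF+\sum_kw_kg_k^2\le2LF$.

If $\ell_i<\frac{11}{12}L$, then $\pi_i\le\exp(-q/12)\le\frac1{12n^2}$ by the choice of $q$. By (4.2), these indices have total $\pi$-weight at most $\frac F{12}$. Treating them separately, we obtain

$$LF-\pi^Tg=\sum_i\pi_i(L-\ell_i)\lambda_i\le\frac{LF}{12}+\frac{LF}{12}.$$

Thus $\pi^Tg\ge\frac56LF$.

Finally, let $\zeta=\sum_kw_kg_kz_k$. By (3.7) and (5.2), $\|\zeta\|^2\le LF$. Since $\sum_i\pi_iz_i=d+\zeta$,

$$H=\pi^Tg+2\|d\|^2+2\zeta^Td\ge\frac56LF+2\|d\|^2-\frac23\|\zeta\|^2-\frac32\|d\|^2,$$

which proves (5.1). □

The next lemma estimates the change of the potential in an arbitrary short step.

**Lemma 5.2** *Let $r\ge-\frac12w$, let $u$ be as in Lemma 3.1, and put $R=\sum_kr_k(1-u_k)z_kz_k^T$. Suppose that $\|u\|_\infty\le\tau$ and $\|R\|\le\tau$, where $\tau=\frac1{10q}$. Then the step with right-hand side $r$ is strictly feasible, and*

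$$\Psi(x_+,s_+)-\Psi(x,s)\le\frac\kappa G\,e^Tr-h^Tr+50qV,$$

*where*

$$V=\mathrm{tr}(BR^2)+\sum_kw_kg_ku_k^2+\sum_k\pi_ku_k^2+\sum_kg_k|r_ku_k|.$$

*Proof* Strict feasibility follows from (3.6). By (3.8), the first term of $\Psi$ increases by at most $\kappa e^Tr/G$.

Let $U=\sum_kw_ku_kz_kz_k^T$ and $E=R-2U$. By (3.5), $\|U\|\le\tau$, so $\|E\|\le3\tau$. Using $\frac1{1+u_k}\ge1-u_k$, we obtain

$$M^{-1/2}M_+M^{-1/2}=\sum_k\frac{w_k(1-u_k)+r_k}{1+u_k}\,z_kz_k^T\succeq\sum_k\big(w_k(1-u_k)^2+r_k(1-u_k)\big)z_kz_k^T\succeq I+E.$$

We have $(I+E)^{-1}\preceq I-E+2E^2$ and $-\log(1+u_i)\le-u_i+u_i^2$. Consequently, $(\ell_+)_i\le\ell_i\exp(\delta_i)$, where

$$\delta_i=-\hat z_i^TE\hat z_i-2u_i+2\|E\hat z_i\|^2+2u_i^2.$$

Since $\tau\le10^{-3}$,

$$|\delta_i|\le1.01\big(\|E\hat z_i\|+2|u_i|\big)\le\frac1q,\qquad\delta_i^2\le5.2\big(\|E\hat z_i\|^2+u_i^2\big).$$

The inequality $\exp(t)\le1+t+t^2$, valid for $|t|\le1$, now yields

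$$\log\frac{\|\ell_+\|_q}{\|\ell\|_q}\le\sum_i\pi_i(\delta_i+q\delta_i^2)\le-\mathrm{tr}(BE)-2\pi^Tu+6q\Big(\mathrm{tr}(BE^2)+\sum_i\pi_iu_i^2\Big).\tag{5.4}$$

The first two terms are determined by

$$\mathrm{tr}(BE)+2\pi^Tu=g^Tr+2d^T\xi-\sum_kg_kr_ku_k=h^Tr-\sum_kg_kr_ku_k.$$

For the remaining term we use $E^2\preceq2R^2+8U^2$. For any $p\in\mathbb R^m$, the first inequality in (3.7) gives $\|Up\|^2\le\sum_kw_ku_k^2(z_k^Tp)^2$. Hence $\mathrm{tr}(BU^2)\le\sum_kw_kg_ku_k^2$. Substituting these relations into (5.4) completes the proof. □

We now apply this estimate to the two kinds of iteration.

**Lemma 5.3** *In a lifting step we have $0<\alpha\le1$, the new point is strictly feasible, $\Psi$ decreases by at least $\frac\beta{100m}$, and $w_+\ge(1-3\beta^2)w$.*

*Proof* By Lemma 3.3 and (4.4),

$$0<\bar\alpha\le\frac{2\beta\omega}{Lw_j}\le2\beta\chi\eta\le1.$$

The same lemma then shows that

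$$\alpha r(\mu)=\rho e_j+r',\qquad\frac\beta{2L}\le\rho\le\frac\beta L,\qquad|r'|\le\eta w.$$

First consider the step with right-hand side $\rho e_j$, and denote its result by $(\bar x,\bar s)$. Here $u_k=\rho z_k^Tz_j$, so $\|u\|_\infty\le\beta$, $u_j=\rho\ell_j\ge0$ and $\|R\|\le\beta$. Thus Lemma 5.2 applies. The second term of $V$ equals $\rho^2L(f_j-g_j)$. Each of the other three is at most $\rho^2Lg_j$, where we use (5.3) for the third. Therefore

$$50qV\le150q\beta\rho f_j\le\frac{\rho f_j}{48}.$$

By the choice of $j$ and Lemma 5.1,

$$h_j-\frac{f_j}{48}\ge H-\frac{\pi^Tf}{48}\ge H-\frac{LF}{24}\ge\frac34H.$$

Since $\kappa/G\le H/2$, it follows from (5.1) and (4.2) that

$$\Psi(\bar x,\bar s)-\Psi(x,s)\le-\frac{\rho H}4\le-\frac{\rho LF}{24}\le-\frac\beta{48m}.\tag{5.5}$$

By (3.8), we also have $\bar x\bar s\ge(1-\beta^2)w$.

It remains to account for $r'$. By (3.7), the corresponding vector $u'$ satisfies $\|u'\|_\infty\le\eta\sqrt{LG}$. We have $\bar x\ge\frac12x$, $\bar s\ge\frac12s$ and $LG\ge1$. Hence, by (3.6) and linearity,

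$$\left|\frac{x_+}{\bar x}-e\right|\le\nu e,\qquad\left|\frac{s_+}{\bar s}-e\right|\le\nu e,\qquad\text{where}\quad\nu=4\eta\sqrt{LG}=\frac{4\beta^2}{\kappa m}.$$

In particular, the new point is strictly feasible and $w_+\ge(1-\nu)^2(1-\beta^2)w\ge(1-3\beta^2)w$.

In passing from $(\bar x,\bar s)$ to $(x_+,s_+)$, the logarithm of each variable changes by at most $2\nu$. Thus $G$ grows by a factor of at most $\exp(4\nu)$, and each $\ell_i=a_i^TM^{-1}a_i/s_i^2$ by a factor of at most $\exp(8\nu)$. So $\Psi$ grows by at most

$$(4\kappa+8)\nu\le\frac{20\beta^2}m\le\frac\beta{100m}.$$

Combining this with (5.5) proves the lemma. □

**Lemma 5.4** *In a reducing step we have $0<\alpha\le1$, the new point is strictly feasible, $\Psi$ decreases by at least $\frac\beta{300m}$, and $w_+\ge(1-3\beta^2)\mu e$.*

*Proof* Since $GH<2\kappa$, inequalities (5.1) and (4.2) give

$$LG\le12\kappa m,\qquad\|d\|\sqrt G\le2\sqrt\kappa.\tag{5.6}$$

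Let $r=\alpha r(\mu)$, and note that $\alpha\le\beta/(LG)\le\beta$. By Lemma 3.2, $|r|\le\alpha w$. Hence (3.5) and (3.7) yield

$$\|\xi\|\le\alpha\sqrt G,\qquad\|u\|_\infty\le\alpha\sqrt{LG}\le\beta,\qquad\|R\|\le2\alpha.$$

Thus Lemma 5.2 applies. Using $\sum_kw_kg_k=1$, we obtain

$$V\le4\alpha^2+2\alpha^2LG+\alpha^2\sqrt{LG}\le7\alpha\beta,$$

so $50qV\le\alpha$. By (5.6),

$$-h^Tr=-g^Tr-2d^T\xi\le\alpha(1+4\sqrt\kappa).$$

Since $e^Tr\le-\alpha G/2$ and $\kappa\ge100$, the potential changes by at most

$$\alpha\left(-\frac\kappa2+2+4\sqrt\kappa\right)\le-0.08\,\kappa\alpha.$$

By (5.6), $\alpha\ge\beta/(24\kappa m)$, which gives the stated decrease.

Finally, $w+r=(1-\alpha)w+\alpha(w+r(\mu))\ge\mu e$ by Lemma 3.2, and

$$|ru-wu^2|\le2\beta^2w\le3\beta^2(w+r).$$

The last claim follows from (3.8). □

Lemmas 5.3 and 5.4 show that the algorithm is well defined and that every iteration is a damped Newton step for $t-\sqrt t$. We denote by $w^k$ and $G_k$ the products and the gap after $k$ iterations.

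**Lemma 5.5** *For $0\le k'\le k$,*

$$(\kappa-1)\log\frac{G_k}{G_{k'}}\le\log\frac{2G_{k'}}{\min(w^{k'})}-\frac{(k-k')\beta}{300m}.$$

*Proof* Write $\Psi=(\kappa-1)\log G+\log(G\|\ell\|_q)$. Since $L\le\|\ell\|_q\le2L$, relation (3.5) gives

$$1\le G\|\ell\|_q\le\frac{2G}{\min(w)}.$$

Each iteration decreases $\Psi$ by at least $\frac\beta{300m}$, and the claim follows. □

We can now state the two iteration bounds. The first one does not require the starting point to be near the central path.

**Theorem 5.6** *Let the starting point be strictly feasible with distinct products, and let $0<\epsilon<G_0$. With $\kappa=100$ and $\beta=10^{-4}/q$, the algorithm in Fig. 1 reaches $x^Ts\le\epsilon$ after*

$$O\left(m\log n\left(\log\frac{G_0}\epsilon+\log\frac{G_0}{\min(w^0)}\right)\right)$$

*damped Newton steps for $t-\sqrt t$. If $e\le w^0\le2e$ and $\epsilon\le1$, this is*

$$O\left(m\log n\,\log\frac n\epsilon\right).$$

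*After interchanging the roles of (P) and (D), the same bounds hold with $n-m$ in place of $m$.*

*Proof* The bounds follow from Lemma 5.5 with $k'=0$.

For the last statement, let the rows of $\tilde A$ form a basis of the null space of $A$. The first two equations in (3.1) say that $\tilde A\Delta s=0$ and that $\Delta x$ lies in the row space of $\tilde A$. The third equation and $r(\mu)$ are symmetric in $x$ and $s$. We may therefore run the algorithm with $(\tilde A,s,x)$ in place of $(A,x,s)$. □

With shorter steps, the iterates remain in a wide neighbourhood of the central path.

**Theorem 5.7** *Let the starting point be strictly feasible with distinct products and $e\le w^0\le2e$, and let $0<\epsilon<G_0$. With $\kappa=q$ and $\beta=10^{-4}/(qm)$, all iterates of the algorithm in Fig. 1 satisfy*

$$\min(w^k)\ge\frac{G_k}{5n},\qquad G_k\le\frac54G_0.$$

*The algorithm reaches $x^Ts\le\epsilon$ after*

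$$O\left(m^2\log^2n\,\log\frac{2G_0}\epsilon\right)$$

*damped Newton steps for $t-\sqrt t$.*

*Proof* Call an index $k'$ *good* if $\min(w^{k'})\ge G_{k'}/(4n)$. The index $0$ is good. We have

$$(8n)^{1/(q-1)}\le\frac54,\qquad\frac\beta{300mq}\ge4\beta^2.$$

Hence, for every good $k'\le k$, Lemma 5.5 gives

$$G_k\le\frac54\exp\left(-\frac{(k-k')\beta}{300mq}\right)G_{k'}\le\frac54\exp\big(-4\beta^2(k-k')\big)G_{k'}.\tag{5.7}$$

Taking $k'=0$ in the first inequality proves $G_k\le\frac54G_0$ and the iteration bound.

By Lemmas 5.3 and 5.4, every iteration satisfies

$$\min(w_+)\ge\exp(-4\beta^2)\min\left\{\min(w),\frac G{4n}\right\}.$$

If $k'$ is the last good index with $k'\le k$, it follows that

$$\min(w^k)\ge\exp\big(-4\beta^2(k-k')\big)\frac{G_{k'}}{4n}.$$

Comparing this with (5.7), we obtain $\min(w^k)\ge G_k/(5n)$. □

## 6 Comparison with the power functions

In [6] the functions $t-\sqrt t$, $t$ and $\sqrt t$ were compared numerically. Here we compare their worst cases. Fix $a\ge\frac12$ and $0<\gamma<1$. Throughout this section, constants may depend on $a$ and $\gamma$, but on nothing else.

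We call a sequence of damped Newton steps *$\gamma$-admissible* if its iterates are strictly feasible, $e\le w^0\le2e$, and

$$\min(w^k)\ge\gamma\,\frac{G_k}n,\qquad G_k\le\frac{G_0}\gamma\qquad\text{for all }k.$$

The barrier parameters are otherwise arbitrary. The next lemma shows that a power function cannot create large products.

**Lemma 6.1** *There is a constant $C\ge1$ with the following property. Consider a $\gamma$-admissible sequence for $\varphi(t)=t^a$ that reaches a gap of at most $G_0/2$. Follow the polygonal line through its iterates up to the first point with gap $G_0/2$. Then $w\le Ce$ at every point of this line.*

*Proof* On the line we have $\frac n2\le G\le\frac{2n}\gamma$. Every iterate satisfies

$$\sqrt{w_i}\ge\sqrt{\frac{\gamma G}n}\ge\frac{\gamma G}{\sqrt2\,n}.$$

Along a segment, $\sqrt{x_is_i}$ is concave and $G$ is affine. Hence $\sqrt{w_i}\ge\sigma:=\gamma/3$ on the whole line.

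Consider a step, or an initial part of a step, on this line. Its right-hand side is

$$r=2\theta(\mu^aw^{1-a}-w),\qquad\text{where}\quad\theta=\frac\alpha{2a}\le1.$$

Applying the inequality between the arithmetic and geometric means to (3.6), and using $1-2a\le0$, we get

$$\sqrt{(w_+)_i}\le\sqrt{w_i}+\frac{r_i}{2\sqrt{w_i}}\le(1-\theta)\sqrt{\|w\|_\infty}+\theta\mu^a\sigma^{1-2a}.\tag{6.1}$$

By (3.8),

$$G_+-(1-2\theta)G=2\theta\mu^a\sum_iw_i^{1-a}.$$

At least half of the $w_i$ lie in $[\sigma^2,4/\gamma]$, so this sum is at least a constant multiple of $n$. Therefore the last term of (6.1) is at most $C_1(G_+-(1-2\theta)G)/n$ for a constant $C_1$.

Put $Y=\sqrt{\|w\|_\infty}-C_1G/n$. Then

$$Y_+\le(1-\theta)Y+\theta\,\frac{C_1G}n\le\max\left\{Y,\frac{2C_1}\gamma\right\}.$$

Initially $Y\le\sqrt2$. Thus $\sqrt{\|w\|_\infty}\le\sqrt2+4C_1/\gamma$ on the whole line. □

For large $n$, let $N=\lceil n^{2/3}\rceil$ and index the variables by $0,\dots,n-1$. We consider the problem with $m=2$ whose dual is

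$$\max\left\{-y_2:\ \ s_i=y_2-2iy_1+i^2\ge0\ \ (0\le i\le N),\quad s_i=y_1\ge0\ \ (N<i<n)\right\}.\tag{6.2}$$

The first group of constraints consists of tangents to the parabola $y_2=y_1^2$. The primal equations are

$$\sum_{i\le N}x_i=1,\qquad\sum_{i>N}x_i=2\sum_{i\le N}i\,x_i.\tag{6.3}$$

Both problems are strictly feasible. Let $D(y)=y_2-y_1^2$, so that $s_i=D(y)+(y_1-i)^2$ for $i\le N$. The next lemma shows that points with bounded products lie close to the parabola.

**Lemma 6.2** *For large $n$, every strictly feasible triple of (6.2) with $w\le Ce$ satisfies*

$$0<y_1=O(\sqrt n),\qquad G=2y_1^2+O(n^{2/3}),\qquad-\frac14\le D(y)\le36C^2.$$

*Proof* Let $i^*$ be an integer in $[0,N]$ nearest to $y_1>0$. For $i=i^*+j$ in $[0,N]$,

$$s_i>s_i-s_{i^*}=j^2-2j(y_1-i^*)\ge|j|(|j|-1).$$

Hence $|j|x_i\le C/(|j|-1)$ if $|j|\ge2$. By (6.3), $\sum_{i\le N}ix_i=i^*+O(\log n)$, and so

$$\sum_{i>N}w_i=2y_1\big(i^*+O(\log n)\big).$$

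The left-hand side is at most $Cn$, which excludes $y_1>N$ for large $n$. Thus $|y_1-i^*|\le\frac12$, and consequently $y_1=O(\sqrt n)$. The remaining $N+1$ products add up to $O(n^{2/3})$, which gives the formula for $G$.

From $s_{i^*}>0$ we obtain $D(y)\ge-\frac14$. If $D=D(y)\ge1$, comparison with an integral gives

$$1=\sum_{i\le N}x_i\le C\sum_{i\in\mathbb Z}\frac1{D+(y_1-i)^2}\le\frac{6C}{\sqrt D}.$$

This proves the upper bound on $D(y)$. □

**Theorem 6.3** *Fix $a\ge\frac12$ and $0<\gamma<1$. On problem (6.2), every $\gamma$-admissible sequence of damped Newton steps for $\varphi(t)=t^a$ needs $\Omega(\sqrt n)$ steps to reduce the duality gap to $G_0/2$.*

*Proof* Lemma 6.2 applies at every point of the polygonal line of Lemma 6.1. Let $y'$ and $y''$ be the dual endpoints of one of its segments. Then

$$D\left(\frac{y'+y''}2\right)=\frac{D(y')+D(y'')}2+\frac{(y_1'-y_1'')^2}4.$$

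Thus $|y_1'-y_1''|=O(1)$, and $y_1^2$ changes by $O(\sqrt n)$ along each segment.

Along the whole line, the gap falls by $G_0/2\ge n/2$. Hence $y_1^2$ falls by at least $n/4-O(n^{2/3})$, and the line has $\Omega(\sqrt n)$ segments. □

Starting points with distinct products in $[1,2]$ exist: take the $\frac32$-center and apply the preliminary step of Sect. 4. Theorems 5.7 and 6.3 therefore give the following separation.

**Corollary 6.4** *Start problem (6.2) at any strictly feasible point whose products are distinct and lie in $[1,2]$. For $\varphi(t)=t-\sqrt t$, the algorithm in Fig. 1 with the parameters of Theorem 5.7 produces a $\frac15$-admissible sequence that halves the duality gap in $O(\log^2n)$ steps. For $\varphi(t)=t$ and $\varphi(t)=\sqrt t$, every $\frac15$-admissible sequence needs $\Omega(\sqrt n)$ steps.*

## 7 Conclusion

We studied the direction of Darvay, Papp and Takács without the restriction $v>\frac12e$. Its pole can then be placed next to any complementarity product, which lets a damped Newton step raise that product almost alone. From a strictly feasible point with distinct products in $[1,2]$, this leads to the bound $O(m\log n\log\frac n\epsilon)$. Among admissible sequences, it also gives an exponential separation from the identity and the square root on problems with two equations.

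These are worst-case results in exact arithmetic. The constants are large, the lifting steps require $\mu$ to high precision, and we make no claim about practical performance.

Two questions remain open. We have not shown that crossing the pole is necessary: under $v>\frac12e$ only the smallest product can be singled out, and we do not know whether that suffices for a rank-dependent bound. We also do not know whether the factor $m$ can be reduced to $\sqrt m$, as in [13], while keeping a single fixed direction.

## References

1. W. Ai, S. Zhang, An $O(\sqrt nL)$ iteration primal-dual path-following method, based on wide neighborhoods and large updates, for monotone LCP. SIAM J. Optim. **16**(2), 400–417 (2005)
2. J. Batson, D.A. Spielman, N. Srivastava, Twice-Ramanujan sparsifiers. SIAM J. Comput. **41**(6), 1704–1721 (2012)
3. Zs. Darvay, New interior point algorithms in linear programming. Adv. Model. Optim. **5**(1), 51–92 (2003)
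4. Zs. Darvay, T. Illés, B. Kheirfam, P.R. Rigó, A corrector-predictor interior-point method with new search direction for linear optimization. Cent. Eur. J. Oper. Res. **28**, 1123–1140 (2020)
5. Zs. Darvay, T. Illés, J. Povh, P.R. Rigó, Feasible corrector-predictor interior-point algorithm for $P_*(\kappa)$-linear complementarity problems based on a new search direction. SIAM J. Optim. **30**(3), 2628–2658 (2020)
6. Zs. Darvay, I.-M. Papp, P.-R. Takács, Complexity analysis of a full-Newton step interior-point method for linear optimization. Period. Math. Hung. **73**, 27–42 (2016)
7. Zs. Darvay, P.R. Rigó, New interior-point algorithm for symmetric optimization based on a positive-asymptotic barrier function. Numer. Funct. Anal. Optim. **39**(15), 1705–1726 (2018)
8. A. Deza, E. Nematollahi, T. Terlaky, How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds. Math. Program. **113**, 1–14 (2008)
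9. M. E.-Nagy, A. Varga, A new long-step interior point algorithm for linear programming based on the algebraic equivalent transformation. Cent. Eur. J. Oper. Res. **31**, 691–711 (2023)
10. T. Illés, P.R. Rigó, R. Török, Unified approach of interior-point algorithms for $P_*(\kappa)$-LCPs using a new class of algebraically equivalent transformations. J. Optim. Theory Appl. **202**, 27–49 (2024)
11. N. Karmarkar, A new polynomial-time algorithm for linear programming. Combinatorica **4**(4), 373–395 (1984)
12. L.G. Khachiyan, Rounding of polytopes in the real number model of computation. Math. Oper. Res. **21**(2), 307–320 (1996)
13. Y.T. Lee, A. Sidford, Solving linear programs with $\tilde O(\sqrt{\mathrm{rank}})$ linear system solves. arXiv:1910.08033 (2019)
14. J.E. Mitchell, M.J. Todd, Solving combinatorial optimization problems using Karmarkar's algorithm. Math. Program. **56**, 245–284 (1992)
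15. J. Peng, C. Roos, T. Terlaky, Self-regular functions and new search directions for linear and semidefinite optimization. Math. Program. **93**, 129–171 (2002)
16. M.J.D. Powell, On the number of iterations of Karmarkar's algorithm for linear programming. Math. Program. **62**, 153–197 (1993)
17. C. Roos, T. Terlaky, J.-Ph. Vial, *Interior Point Methods for Linear Optimization* (Springer, New York, 2005)
18. Z. Song, R. Zhang, A matrix Lee–Sidford barrier and faster semidefinite programming. arXiv:2611.30757 (2026)
19. K. Tanabe, Centered Newton method for mathematical programming, in *System Modelling and Optimization*, Lecture Notes in Control and Information Sciences, vol. 113 (Springer, Berlin, 1988), pp. 197–206
20. M.J. Todd, Y. Ye, A centered projective algorithm for linear programming. Math. Oper. Res. **15**(3), 508–529 (1990)
21. M.J. Todd, Y. Ye, A lower bound on the number of iterations of long-step primal-dual linear programming algorithms. Ann. Oper. Res. **62**, 233–252 (1996)
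22. P.M. Vaidya, A new algorithm for minimizing convex functions over convex sets. Math. Program. **73**, 291–341 (1996)
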